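# The Constructive Strength of ∀∃ Hyperproperties with Safety Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyCo is a coinductive proof system for hyperproperties $\forall\exists\psi$ with $\psi$ a safety relation. It is incomplete, but the constructive logic that hosts it also misses true properties. We compare the two gaps, taking as host an intuitionistic simple type theory $\mathsf T$ with choice and without extensionality. One extra rule suffices: for primitive recursive systems and monitors, every such property provable in $\mathsf T$ lies in the extended coinductive relation. For finite systems and monitors, every remaining property implies an omniscience principle indexed by a finite tree, and we compute exactly which of these principles it implies. On trees without unary nodes, implication between the principles is tree embedding. When the existential side of a finite instance makes boundedly many choices, the property is equivalent to a conjunction of tree principles. Such properties are therefore classified, up to equivalence in $\mathsf T$, by finite antichains of trees.

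## 1 Introduction

Refinement and information-flow policies such as noninference ask that every execution of a system be matched by some other execution. Correnson and Finkbeiner [4] introduced HyCo to prove such $\forall\exists$ properties by coinduction in Coq. They leave completeness open and suggest prophecy variables, which complete the corresponding game on finite systems [2].

Their development is sparing with axioms. It assumes functional choice and deliberately avoids predicate extensionality, which together with choice would give excluded middle [5]. So when a HyCo proof gets stuck, the fault may lie with the host logic.

Consider an example. A first system emits arbitrary sequences over $\{0,1,2\}$. A second silently picks $i\in\{1,2\}$ and then emits any sequence whose first nonzero letter is not $i$. Every trace of the first system is a trace of the second. But a proof of this inclusion must name, for every sequence, a letter that is not its first nonzero one. This is the lesser limited principle of omniscience, LLPO, which has no constructive proof.

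We therefore ask: *which properties does HyCo miss that its host logic can prove, and what is the logical strength of the others?* We answer this for the theory $\mathsf T$ of Section 2.3.

1. We add a rule that lets the existential side wait. For primitive recursive systems and monitors, the resulting relation is provably sound and contains every property that $\mathsf T$ proves (Theorems 3.1 and 3.2).

2. We associate a principle $\mathsf P_t$ with each finite tree $t$. For finite systems and monitors, we decide whether a property implies $\mathsf P_t$ (Theorem 4.2). Such a property either follows with the new rule or implies some $\mathsf P_t$, and never both (Theorem 4.3).

3. If $s$ has no unary node, then $\mathsf P_s$ implies $\mathsf P_t$ exactly when $s$ embeds in $t$ (Theorem 5.2). The known principles $\mathrm{LLPO}_n$ correspond to trees of height one. Some true but unprovable finite-state properties imply none of them.

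4. A finite-state property whose existential side makes boundedly many choices is equivalent to a computable conjunction of tree principles (Theorem 6.1). This classifies these properties completely and makes implication between them decidable.

The unprovability results concern $\mathsf T$, not the full dependent type theory of Coq. The proofs are not mechanized.

## 2 Preliminaries

We write $u\sqsubseteq x$ if $u$ is a prefix of $x$, $x[i..j)$ for a factor, and $x[j...]$ for a suffix. Our metatheory is classical.

### 2.1 Instances

A labeled transition system $\mathit{TS}=(\mathcal S,\mathcal E,\mathcal I,\to)$ has silent transitions and transitions that emit an event. We write $s\overset e\rightsquigarrow s'$ if silent transitions followed by one $e$-transition lead from $s$ to $s'$, and we call such a path a *move*. A *run* is an infinite sequence of consecutive moves from $\mathcal I$, and a *history* is a finite one. The events of a run form a *trace*.

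An *instance* $\Psi=\forall^{\mathit{TS}_1}\exists^{\mathit{TS}_2}\psi$ states that every trace $\tau_1$ of $\mathit{TS}_1$ has a trace $\tau_2$ of $\mathit{TS}_2$ with $(\tau_1,\tau_2)\in\psi$. The safety relation $\psi$ is given by a monitor:
$$(\tau_1,\tau_2)\in\psi\iff\forall n,\ \mathit{Mon}(\tau_1[0..n),\tau_2[0..n)).$$
We identify a temporal safety formula with its monitor. Prefixes $\forall^*\exists^*$ reduce to $\forall\exists$ by taking products of systems.

An instance is *effective* if states and events are natural numbers and the transitions and $\mathit{Mon}$ are primitive recursive. This covers the imperative programs of [4]. It is *finite* if the sets of states and events are finite and nonempty, and $\mathit{Mon}$ is a deterministic finite automaton that rejects by getting stuck.

A *witness function* maps each run of $\mathit{TS}_1$ to a run of $\mathit{TS}_2$ so that their traces satisfy $\psi$. Runs carry the prefix topology.

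### 2.2 HyCo

For words $u,v$, possibly of different lengths, let $\Delta_{u,v}(\psi)\triangleq\{(\tau_1,\tau_2)\mid(u\tau_1,v\tau_2)\in\psi\}$. HyCo rests on the greatest fixed point $\mathtt{fe}\triangleq\nu.\mathtt{feF}$, where
$$\mathtt{next}^R_{e_1,e_2}(\psi)\triangleq\{(s_1,s_2)\mid\Delta_{e_1,e_2}(\psi)\neq\emptyset\wedge(s_1,s_2,\Delta_{e_1,e_2}(\psi))\in R\},$$
$$\mathtt{feF}(R)\triangleq\{(s_1,s_2,\psi)\mid\forall s_1\overset{e_1}\rightsquigarrow s_1',\ \exists s_2\overset{e_2}\rightsquigarrow s_2',\ (s_1',s_2')\in\mathtt{next}^R_{e_1,e_2}(\psi)\}.$$
The soundness theorem of [4] derives $\Psi$ from $(\mathcal I_1,\mathcal I_2,\psi)\in\mathtt{fe}$.

### 2.3 The Host Logic

The theory $\mathsf T$ is formulated in many-sorted intuitionistic logic with equality. Its sorts are the simple types over $\mathsf N$ and $\mathsf{Prop}$. It has zero, successor, the combinators $K$ and $S$, and recursors, with their usual axioms. Terms of type $\mathsf{Prop}$ are atomic formulas. For all formulas $\varphi$ and all types, it has induction, comprehension $\exists p\,(p\leftrightarrow\varphi)$, and two choice axioms:

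- **(AC)** $\forall x\exists y\,\varphi(x,y)\to\exists f\,\forall x\,\varphi(x,fx)$.
- **(U)** Every binary relation has a single-valued subrelation with the same domain.

There is no extensionality axiom. Least and greatest fixed points are definable impredicatively.

Axiom (U) stands in for the choice on subset types used in [4]. We need it only for dependent choice: iterate a single-valued subrelation and collect the iterates with (AC).

### 2.4 Topological Models

Let $Z$ be a nonempty, hereditarily Lindelöf space with a base of clopen sets. Then:

$(*)$ Every family of open sets $(O_e)$ can be shrunk to pairwise disjoint open sets $O'_e\subseteq O_e$ with the same union.

Indeed, cover the union by countably many clopen sets, each inside some $O_e$, and subtract from each its predecessors.

We define a Heyting-valued structure $M(Z)$, a non-extensional variant of the usual topological models [17]. Let $D_{\mathsf N}=\mathbb N$, and let $D_{\mathsf{Prop}}$ be the set of open subsets of $Z$. Let $D_{\sigma\to\tau}$ consist of all functions that send each element of $D_\sigma$ to a locally constant map $Z\to D_\tau$.

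Application at a point $z$ is $f\cdot_z d\triangleq f(d)(z)$, so terms denote locally constant maps. Put
$$[\![a=b]\!]=\{z\mid a(z)=b(z)\},\qquad[\![p]\!]=\{z\mid z\in p(z)\}.$$
Connectives are interpreted in the open sets, and quantifiers range over the $D_\sigma$. A sentence *holds* if its value is $Z$.

**Lemma 2.1.** *$M(Z)$ is a model of $\mathsf T$.*

*Proof.* By induction on formulas, $z\in[\![\varphi(a)]\!]$ iff $z\in[\![\varphi(a(z))]\!]$. This validates the rules for equality and quantifiers.

By currying, every function from $D_{\sigma_1}\times\dots\times D_{\sigma_k}$ to locally constant maps $Z\to D_\tau$ is represented by an element. This interprets the constants so that their equations hold at each point. Induction holds because $D_{\mathsf N}=\mathbb N$. For comprehension take $p=[\![\varphi]\!]$.

For (U), apply $(*)$ to the family $([\![\varphi(d,e)]\!])_e$, for each $d$, and take the resulting sets as the values of the subrelation.

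For (AC), let $V$ be a clopen subset of the value of the premise. For each $d$, apply $(*)$ to the cover $(V\cap[\![\varphi(d,e)]\!])_e$ of $V$. Let $f(d)$ be $e$ on the piece indexed by $e$, and constant outside $V$. Then $V\subseteq[\![\forall x\,\varphi(x,fx)]\!]$. ∎

**Lemma 2.2.** *An effective instance holds in $M(Z)$ iff the following condition is met. For every continuous map $\xi$ from an open subset of $Z$ to the runs of $\mathit{TS}_1$, there is, near each point of its domain, a continuous map $\eta$ to the runs of $\mathit{TS}_2$ such that the traces of $\xi(z)$ and $\eta(z)$ satisfy $\psi$.*

*Proof.* By (AC), the instance is equivalent in $\mathsf T$ to the same statement about runs, coded in $\mathsf N\to\mathsf N$. The elements of $D_{\mathsf N\to\mathsf N}$ are the continuous maps $Z\to\mathbb N^\omega$. Being a run and satisfying $\psi$ are universally quantified primitive recursive conditions on prefixes. Their values are therefore the interiors of the sets of points where they are true. Finally, a continuous map on a clopen set extends to $Z$ by a constant. ∎

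## 3 Waiting, Coinductively

### 3.1 One More Rule

The trace relation is part of a HyCo judgment, so lookahead needs no buffer: an unanswered event can be stored in a one-sided derivative. Define
$$\mathtt{fewF}(R)\triangleq\mu X.\Big\{(s_1,s_2,\psi)\ \Big|\ \forall s_1\overset{e_1}\rightsquigarrow s_1',\ (s_1',s_2,\Delta_{e_1,\varepsilon}(\psi))\in X\ \vee\ \exists s_2\overset{e_2}\rightsquigarrow s_2',\ (s_1',s_2')\in\mathtt{next}^R_{e_1,e_2}(\psi)\Big\}$$
and $\mathtt{few}\triangleq\nu.\mathtt{fewF}$. We call the first alternative *waiting* and the second *answering*. The least fixed point forbids waiting forever.

Let $G(H)\triangleq\nu R.\,\mathtt{fewF}(R\cup H)$. As in [4], the guarded judgment $\boxed H\vdash s_1\mid s_2\ \{\psi\}$ means $(s_1,s_2,\psi)\in G(H)$. Its suspended form, written with $\triangleright$, means membership in $\mathtt{next}^{H\cup G(H)}$. The rules Invariant, Deriv and Cycle are unchanged, and Step generalizes to
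$$\frac{\forall s_1\overset{e_1}\rightsquigarrow s_1',\quad\boxed H\vdash s_1'\mid s_2\ \{\Delta_{e_1,\varepsilon}(\psi)\}\quad\vee\quad\exists s_2\overset{e_2}\rightsquigarrow s_2',\ \boxed H\vdash e_1\triangleright s_1'\mid e_2\triangleright s_2'\ \{\psi\}}{\boxed H\vdash s_1\mid s_2\ \{\psi\}}\ \text{Wait}$$
Waiting keeps the guard in place.

*Example.* Let both systems have one state and emit arbitrary bits, and let $\psi$ require $\tau_2[i]=\tau_1[i+1]$. HyCo fails at the first step. After waiting once, the relation is equality of traces and the goal is a simulation.

For histories $p$ of $\mathit{TS}_1$ and $r$ of $\mathit{TS}_2$, let $\mathit{pos}(p,r)$ be the triple formed by their last states and the derivative of $\psi$ by their event words.

**Theorem 3.1 (Soundness).** *Let $\Psi$ be effective. Then $\mathsf T$ proves that $(\mathcal I_1,\mathcal I_2,\psi)\in\mathtt{few}$ implies $\Psi$. If the triple is in $\mathtt{few}$, then $\Psi$ also has a continuous witness function.*

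*Proof.* We reason in $\mathsf T$ and read the last component of a triple up to mutual inclusion. Fix a run $\alpha$ of $\mathit{TS}_1$. Call $(p,r)$ *on track* if $p\sqsubseteq\alpha$, $|r|\le|p|$ and $\mathit{pos}(p,r)\in\mathtt{few}$. The pair of empty histories is on track.

Unfold $\mathtt{few}$ once and use induction on the least fixed point, following the moves of $\alpha$. This shows that every pair $(p,r)$ on track extends to a pair $(p',rm)$ on track whose derivative is nonempty. Nonemptiness implies that the monitor accepts all prefixes of length at most $|rm|$. Dependent choice gives the required run of $\mathit{TS}_2$.

For the second claim, fix one alternative for each triple in $\mathtt{few}$ and each left move. Do so in such a way that waiting lowers the stage at which the triple enters the least fixed point. Each move of the resulting run then depends on a finite prefix of $\alpha$. ∎

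### 3.2 Nothing Else Is Missing

**Theorem 3.2 (Completeness for the host logic).** *If $\Psi$ is effective and $\mathsf T\vdash\Psi$, then $(\mathcal I_1,\mathcal I_2,\psi)\in\mathtt{few}$.*

*Proof.* We first obtain a continuous witness function $F$. Let $Z\subseteq\mathbb N^\omega$ be the space of runs of $\mathit{TS}_1$. If $Z$ is empty, take the empty map. Otherwise $\Psi$ holds in $M(Z)$. Lemma 2.2, applied to the identity, gives local witness functions, and $(*)$ lets us glue them.

Let $H$ consist of the triples $\mathit{pos}(p,r)$ such that $F$ maps every run extending $p$ to a run extending $r$. It contains the initial triple. By coinduction, it suffices to show $H\subseteq\mathtt{fewF}(H)$.

Suppose $\mathit{pos}(p,r)\notin\mathtt{fewF}(H)$ for such a pair. Then some left move $m_1$ has no answer in $\mathtt{next}^H$ and satisfies $\mathit{pos}(pm_1,r)\notin\mathtt{fewF}(H)$. Repeating this gives a run $\alpha\sqsupseteq p$ none of whose moves after $p$ has an answer.

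Let $m$ be the move of $F(\alpha)$ that follows $r$. By continuity, there is $p'm_1\sqsubseteq\alpha$ with $p'\sqsupseteq p$ such that $F$ maps every run extending $p'm_1$ to an extension of $rm$. So $\mathit{pos}(p'm_1,rm)\in H$. Its relation is nonempty, since it contains the remaining traces of $\alpha$ and $F(\alpha)$. Thus $m$ answers $m_1$, a contradiction. ∎

This is a relative completeness result. It provides an invariant $H$, but does not assert that $\mathsf T$ can verify it.

## 4 From Finite Instances to Tree Principles

### 4.1 Reduction to Automata

An *automaton* $\mathcal A$ has a finite state set $Q$, a finite nonempty alphabet $A$, an initial state $q_0$, and nondeterministic transitions. Let $\mathrm{Univ}(\mathcal A)$ state that every $x\in A^\omega$ has a run from $q_0$. This is a finite instance, namely trace inclusion in $\mathcal A$ of the one-state system that emits all of $A$.

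Conversely, let $\Psi$ be finite. The automaton $\mathcal A_\Psi$ has alphabet $\mathcal E_1\times\mathcal S_1$. Its states are a sink $\top$ and the triples $(s_1,s_2,g)$ with $g$ a monitor state, and it starts in the triple of initial states. A letter $(e_1,s_1')$ is *legal* at $s_1$ if $s_1\overset{e_1}\rightsquigarrow s_1'$ and some infinite sequence of moves starts at $s_1'$.

- On a legal letter, $(s_1,s_2,g)$ moves to each $(s_1',s_2',g')$ such that, for some $e_2$, we have $s_2\overset{e_2}\rightsquigarrow s_2'$ and the monitor goes from $g$ to $g'$ on $(e_1,e_2)$.
- On any other letter it moves to $\top$, which loops on all letters.

**Lemma 4.1.** *For finite $\Psi$, $\mathsf T\vdash\Psi\leftrightarrow\mathrm{Univ}(\mathcal A_\Psi)$.*

*Proof.* Legality is given by a finite table that $\mathsf T$ verifies. A run of $\mathit{TS}_1$ yields a word of legal letters. A run of $\mathcal A_\Psi$ on that word avoids $\top$ and spells out a witness.

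Conversely, let $x$ be given. If its first letter is illegal, go to $\top$. Otherwise copy $x$ while it is legal, and continue with fixed legal letters once it is not. This defines a run of $\mathit{TS}_1$. Its witness gives a run on $x$ up to the first illegal letter, if there is one, and we continue in $\top$ from there. ∎

### 4.2 Principles and Obstructions

Trees are generated by $t::=\bullet\mid(t_1,\dots,t_k)$ with $k\ge1$. For $\gamma\in\mathbb N^\omega$, define
$$\mathsf P_\bullet(\gamma)\triangleq\bot,\qquad\mathsf P_{(t_1,\dots,t_k)}(\gamma)\triangleq\bigvee_{i=1}^k\forall n\,\big(0^ni\sqsubseteq\gamma\to\mathsf P_{t_i}(\gamma[n+1...])\big).$$
The *tree principle* $\mathsf P_t$ is $\forall\gamma\,\mathsf P_t(\gamma)$.

Think of $\gamma$ as an opponent who walks down $t$ and may pause forever. We must name a child of the root. If the opponent ever enters it, we must name one of its children, and so on. We lose if the opponent enters a leaf that we named.

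For $k\ge2$ leaves below the root, $\mathsf P_t$ says that some $i\in\{1,\dots,k\}$ is not the first nonzero letter of $\gamma$. This is Richman's $\mathrm{LLPO}_k$ [16], and $\mathrm{LLPO}_2$ is LLPO.

Fix an automaton. For $W\subseteq Q$, let $\langle u\rangle W$ be the set of states with a path labeled $u$ into $W$, so that $\langle uv\rangle=\langle u\rangle\langle v\rangle$. A nonempty word $v$ is *idempotent* if $\langle vv\rangle=\langle v\rangle$.

There are finitely many maps $\langle u\rangle$. Hence every nonempty word has an idempotent power. By Ramsey's theorem, there is also an $\ell$ such that every word of length $\ell$ has an idempotent factor. Define
$$\mathcal W_\bullet\triangleq\{\langle u\rangle Q\mid u\in A^*\},$$
$$\mathcal W_{(t_1,\dots,t_k)}\triangleq\Big\{\langle u\rangle\bigcap_{i=1}^k\langle v\rangle W_i\ \Big|\ u\in A^*,\ v\text{ idempotent},\ W_i\in\mathcal W_{t_i}\Big\}.$$
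Each family is nonempty, computable, and closed under all $\langle u\rangle$. We call $t$ an *obstruction* if some $W\in\mathcal W_t$ omits $q_0$. The obstructions of a finite instance $\Psi$ are those of $\mathcal A_\Psi$.

**Theorem 4.2 (Obstructions).** *For every finite instance $\Psi$ and every tree $t$,*
$$\mathsf T\vdash\Psi\to\mathsf P_t\iff t\text{ is an obstruction of }\Psi.$$

**Theorem 4.3 (Dichotomy).** *For a finite instance $\Psi$, the following are equivalent:*

1. $\mathsf T\vdash\Psi$;
2. $(\mathcal I_1,\mathcal I_2,\psi)\in\mathtt{few}$;
3. *there is no tree $t$ with $\mathsf T\vdash\Psi\to\mathsf P_t$;*
4. *$\Psi$ has no obstruction.*

The next three subsections prove these theorems. By Lemma 4.1, we may work with $\mathrm{Univ}(\mathcal A_\Psi)$.

### 4.3 Obstructions Yield Omniscience

**Lemma 4.4.** *For each $W\in\mathcal W_t$, $\mathsf T$ proves: for every $\gamma$ there is $x\in A^\omega$ such that, if $x$ has a run from a state outside $W$, then $\mathsf P_t(\gamma)$.*

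*Proof.* By induction on $t$. If $W=\langle u\rangle Q$, take any $x\sqsupseteq u$.

Let $W=\langle u\rangle\bigcap_i\langle v\rangle W_i$. The induction hypothesis and (AC) give words $x_{i,n}$ for $W_i$ and $\gamma[n+1...]$. Let $x=uv^{n+1}x_{i,n}$ if $0^ni\sqsubseteq\gamma$ with $1\le i\le k$, and let $x=uv^\omega$ if there is no such prefix. This definition is constructive, because the first $j+1$ letters of $\gamma$ suffice to select the expression for $x[j]$.

Take a run on $x$ from outside $W$. Its state after $u$ lies outside $\langle v\rangle W_i$ for some $i$, which we find by inspection. We prove the $i$th disjunct. If $0^ni\sqsubseteq\gamma$, the state after $uv^{n+1}$ lies outside $W_i$, since $\langle v^{n+1}\rangle=\langle v\rangle$. The rest of the run is a run on $x_{i,n}$, so $\mathsf P_{t_i}(\gamma[n+1...])$ holds. ∎

### 4.4 One Model per Tree

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. "For most $n$" means for all $n$ in some member of $\mathcal U$.

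Let $Z_t$ be the set of words $0^{n_1}i_1\cdots0^{n_l}i_l$ such that $i_1\cdots i_l$ is the address of a node of $t$. The *successors* of $z$ are the points $z0^ni$. A set $O$ is open if, for each $z\in O$ and each child index $i$ at the node of $z$, we have $z0^ni\in O$ for most $n$.

This space is countable, hence hereditarily Lindelöf. It also has a clopen base. Given an open $O\ni z$, let $V$ consist of the points $z'\sqsupseteq z$ such that all points between $z$ and $z'$, inclusive, lie in $O$. Then $V$ is open. Its complement is open because a point outside $V$ has at most one successor in $V$.

In particular, the extensions of a point $z$ form a clopen copy of $Z_s$, where $s$ is the subtree at the node of $z$.

**Lemma 4.5.** *$\mathsf P_t$ does not hold in $M(Z_t)$.*

*Proof.* The map $\gamma(z)=z0^\omega$ is continuous. We show $z\notin[\![\mathsf P_s(\gamma[|z|...])]\!]$ by induction on the subtree $s$ at $z$. This is clear for a leaf.

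Otherwise, suppose $z$ lies in the value of the $i$th disjunct. That value is open, so it contains some $z'=z0^ni$. The premise $0^ni\sqsubseteq\gamma[|z|...]$ is true near $z'$. Hence $z'\in[\![\mathsf P_{s_i}(\gamma[|z'|...])]\!]$, contradicting the induction hypothesis. ∎

For continuous $\xi:Z_t\to A^\omega$, a *lift from $q$* is a continuous map $\eta$, defined near the root $\varepsilon$, such that $\eta(z)$ is a run from $q$ on $\xi(z)$. Let $L(\xi)$ be the set of states from which a lift exists. Every finite prefix of $\xi$ or $\eta$ is constant near $\varepsilon$, so
$$u\sqsubseteq\xi(\varepsilon)\implies L(\xi)=\langle u\rangle L(\xi[|u|...]).\tag{1}$$

**Lemma 4.6.** *For every continuous $\xi:Z_t\to A^\omega$, the set $L(\xi)$ includes a member of $\mathcal W_t$.*

*Proof.* By induction on $t$. Put $x=\xi(\varepsilon)$. If $t=\bullet$, König's lemma gives $L(\xi)=\bigcap_j\langle x[0..j)\rangle Q$, and this decreasing sequence stabilizes.

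Let $t=(t_1,\dots,t_k)$ and $\xi_{i,n}(z)\triangleq\xi(0^ni\,z)$. Let $L_{i,j}$ be the value that $L(\xi_{i,n}[j...])$ takes for most $n$. By the induction hypothesis it includes a member of $\mathcal W_{t_i}$. By continuity, each prefix of $x$ is a prefix of $\xi_{i,n}(\varepsilon)$ for most $n$. So (1) gives
$$L_{i,j}=\langle x[j..j')\rangle L_{i,j'}\qquad(j\le j').$$
Put $N_j=\bigcap_iL_{i,j}$. Then $\langle x[j..j')\rangle N_{j'}\subseteq N_j$. The sets $\langle x[0..j)\rangle N_j$ therefore decrease and stabilize at some $N$. Choose an idempotent factor $v=x[j..j')$ beyond that point. Then
$$N=\langle x[0..j)\rangle\bigcap_i\langle v\rangle L_{i,j'},$$
which includes a member of $\mathcal W_t$. It remains to show $N\subseteq L(\xi)$.

Let $q\in N$. For each $j$, some path from $q$ labeled $x[0..j)$ ends in $N_j$, and its $l$th state then lies in $N_l$ for all $l\le j$. König's lemma gives a run $\rho$ from $q$ on $x$ with $\rho[j]\in N_j$ for all $j$. Hence $\mathcal U$ contains each set
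$$U_{i,j}\triangleq\{n\ge j\mid x[0..j)\sqsubseteq\xi_{i,n}(\varepsilon)\text{ and }\rho[j]\in L(\xi_{i,n}[j...])\}.$$

For $n\in U_{i,0}$, take the largest $j$ with $n\in U_{i,j}$. Follow $\rho$ up to position $j$ and continue with a lift of $\xi_{i,n}[j...]$ from $\rho[j]$. This defines $\eta$ continuously on an open neighborhood $O_{i,n}$ of $0^ni$ inside its copy of $Z_{t_i}$. Finally put $\eta(\varepsilon)=\rho$.

The domain of $\eta$ is open. For every $j$, all values of $\eta$ begin with $\rho[0..j)$ on the open set formed by $\varepsilon$ and the $O_{i,n}$ with $n\in U_{i,0}\cap U_{i,j}$. So $\eta$ is continuous at $\varepsilon$ too. ∎

**Lemma 4.7.** *If $t$ is not an obstruction of $\mathcal A$, then $\mathrm{Univ}(\mathcal A)$ holds in $M(Z_t)$.*

*Proof.* We first show that no subtree of $t$ is an obstruction. It suffices that each $W\in\mathcal W_{t_i}$ includes a member of $\mathcal W_{(t_1,\dots,t_k)}$.

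If $W=\langle u\rangle Q$, take any member built with the same $u$. Otherwise $W=\langle u\rangle V$ with $V=\bigcap_l\langle v\rangle W'_l\in\mathcal W_{t_i}$. Idempotence gives $\langle v\rangle V\subseteq V$. So take a member built with the same $u$ and $v$, and with $W_i=V$.

Now let $\xi$ be continuous near a point $z$. Restrict it to a clopen neighborhood and extend it by a constant to the copy of $Z_s$ rooted at $z$. Since $s$ is not an obstruction, Lemma 4.6 gives a lift from $q_0$ near $z$. Lemma 2.2 concludes. ∎

*Proof of Theorem 4.2.* Lemma 4.4 gives the implication from right to left. If $t$ is not an obstruction, then $M(Z_t)$ satisfies $\Psi$ but not $\mathsf P_t$, by Lemmas 4.7 and 4.5. ∎

### 4.5 Without Obstructions, Waiting Suffices

*Proof of Theorem 4.3.* Theorem 3.2 gives (1)⇒(2). Under (2) there is a continuous witness function, so $\Psi$ holds in every $M(Z_t)$ by Lemma 2.2. Then (3) follows from Lemma 4.5. Theorem 4.2 gives (3)⇒(4).

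For (4)⇒(1), we keep one idempotent word of lookahead, as in the quotient game of [8]. Let $\mathcal W=\bigcup_t\mathcal W_t$, a finite family, and put
$$K_w\triangleq\bigcap_{W\in\mathcal W}\langle w\rangle W.$$
By (4), $q_0\in K_\varepsilon$. For idempotent $v$ and any $u$, the set $\langle u\rangle K_v$ belongs to $\mathcal W$: use a tree with one child for each member of $\mathcal W$. Therefore
$$K_w\subseteq\langle wu\rangle K_v.\tag{2}$$

Now reason in $\mathsf T$. Cut the given word $x$ into blocks of length $\ell$ and pick an idempotent factor in each. This writes $x=u_1v_1u_2v_2\cdots$ with all pieces of length at most $2\ell$. Put $v_0=\varepsilon$. By (2), every state of $K_{v_j}$ has a path labeled $v_ju_{j+1}$ into $K_{v_{j+1}}$. Only finitely many cases occur, so a finite table supplies these paths. Concatenating them from $q_0$ gives a run on $x$. ∎

## 5 Comparing Tree Principles

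Write $s\preceq t$ if some injection from the nodes of $s$ to those of $t$ preserves and reflects the ancestor relation. This is unordered tree inclusion [10], and we also use it when $s$ is a forest. A tree is *reduced* if no node has exactly one child.

### 5.1 Every Principle Is a Finite Instance

Let $\iota(c)$ be the index of a node $c$ among its siblings, with $\iota(\text{root})=1$. The automaton $\mathcal A_s$ has the nodes of $s$ and a sink $\top$ as states, and starts at the root. Its alphabet is $\{0,\dots,d\}$, where $d$ exceeds all indices. A node $c$ stays put on $0$, moves to any of its children on $\iota(c)$, and moves to $\top$ on all other letters.

**Lemma 5.1.** $\mathsf T\vdash\mathrm{Univ}(\mathcal A_s)\leftrightarrow\mathsf P_s$.

*Proof.* Replacing letters above $d$ by $d$ does not affect $\mathsf P_s(\gamma)$. Let $s_c$ be the subtree at $c$, and let
$$B_c(\gamma)\triangleq\forall n\,\big(0^n\iota(c)\sqsubseteq\gamma\to\mathsf P_{s_c}(\gamma[n+1...])\big).$$
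By definition, $\mathsf P_{s_c}(\gamma)$ is the disjunction of $B_{c'}(\gamma)$ over the children $c'$ of $c$.

We show by induction on $s_c$ that $B_c(\gamma)$ holds iff $\gamma$ has a run from $c$. A run that reads $0^n\iota(c)$ continues from a child, which gives $B_c(\gamma)$. Conversely, the premise of $B_c$ is decidable, so (AC) chooses a continuation for each $n$ that satisfies it. Stay at $c$ while reading zeros, then follow that continuation or enter $\top$.

Finally, $\forall\gamma\,B_{\text{root}}(\gamma)$ is equivalent to $\mathsf P_s$. ∎

Noninference of a single finite system also realizes these principles. Let the system's first high input decide whether it emits arbitrary low outputs or, when that input is the dummy value, behaves as $\mathcal A_s$ with dummy high inputs.

**Theorem 5.2.** *Let $s$ be reduced. Then $\mathsf T\vdash\mathsf P_s\to\mathsf P_t$ iff $s\preceq t$.*

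*Proof.* For a set $C$ of sibling nodes, let $s_C$ be the forest of subtrees rooted in $C$. We prove, for the automaton $\mathcal A_s$:
$$\text{some }W\in\mathcal W_t\text{ is disjoint from }C\iff s_C\preceq t.$$
The theorem is the case $C=\{\text{root}\}$, by Lemma 5.1 and Theorem 4.2.

(⇒) Call $W$ *$t$-good* if $\top\in W$ and $s_C\preceq t$ for every sibling set $C$ disjoint from $W$. The following three facts show that every member of $\mathcal W_t$ is $t$-good.

- The set $Q$ is $t$-good.
- If $W$ is $t$-good, so is $\langle a\rangle W$. This is trivial for $a=0$. For $a\neq0$, a node $c\notin\langle a\rangle W$ has index $a$ and no child in $W$. So only $C=\{c\}$ needs checking. The forest below $c$ embeds in $t$. It is empty or has at least two components, so the embedding avoids the root of $t$. Send $c$ to that root.
- If each $V_i$ is $t_i$-good, then $\bigcap_iV_i$ is $(t_1,\dots,t_k)$-good. Indeed, split $C$ into sets $C_i$ disjoint from $V_i$ and combine their embeddings.

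(⇐) We use induction on $t$. The case $C=\emptyset$ is trivial.

Suppose first that the embedding avoids the root of $t$. Each component of $s_C$ then lands in a single $t_i$, which partitions $C$ into sets $C_i$. Choose $W_i\in\mathcal W_{t_i}$ disjoint from $C_i$. Since $\langle0\rangle$ is the identity, $\bigcap_iW_i$ belongs to $\mathcal W_t$ and is disjoint from $C$.

If the embedding uses the root, then $C=\{c\}$ and $c$ is sent there. The previous cases give $W\in\mathcal W_t$ containing no child of $c$. Then $\langle\iota(c)\rangle W$ omits $c$. ∎

*Example.* For $s=((\bullet,\bullet),\bullet)$, the six-state automaton $\mathcal A_s$ gives a true trace inclusion that $\mathsf T$ cannot prove. It follows from $\mathrm{LLPO}_3$ and not from $\mathrm{LLPO}_4$. It implies no $\mathrm{LLPO}_k$, because $s$ embeds in no tree of height one.

### 5.2 The Weakest and the Strongest

Let $\mathrm{Min}(\Psi)$ be the set of $\preceq$-minimal obstructions of $\Psi$, up to isomorphism.

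**Lemma 5.3.** *For finite $\Psi$, $\mathrm{Min}(\Psi)$ is a finite, computable set of reduced trees. A tree is an obstruction iff some member of $\mathrm{Min}(\Psi)$ embeds in it.*

*Proof.* Label each node of an obstruction by the set used there to derive a $W\not\ni q_0$. Each of the following operations gives a smaller obstruction that embeds in the given one.

- Merge a unary node with its child. The child's family is closed under all $\langle u\rangle$.
- At a node with more than $|Q|$ children, delete one that is redundant in the intersection.
- Replace a subtree by a proper subtree with the same label.

So minimal obstructions are reduced, with arity at most $|Q|$ and height below $2^{|Q|}$. They can be found by enumeration. Obstructions are upward closed from these trees by Theorems 4.2 and 5.2. ∎

In particular, the conditions of Theorem 4.3 are decidable.

There is no weakest unprovable finite instance. Any unprovable finite $\Psi$ implies some $\mathsf P_s$ with $s$ reduced. The principle $\mathsf P_{(s,\bullet)}$ is unprovable by Lemma 4.5, and it is strictly weaker than $\Psi$ by Theorem 5.2. There is, however, a strongest true one.

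**Proposition 5.4.** *Every true finite instance follows from LLPO in $\mathsf T$. It is equivalent to LLPO iff $(\bullet,\bullet)$ is an obstruction.*

*Proof.* Every finite word labels a path from $q_0$. The theory $\mathsf T$ proves this by induction, using the finite list of reachable sets of states. The paths on the prefixes of a given $x$ thus form an infinite decidable tree of bounded branching. With dependent choice, LLPO implies that every such tree has an infinite branch [9]. The second claim follows from Theorem 4.2. ∎

This gives the price of prophecy variables. Suppose $\mathsf T$ derives the judgment of some extension of HyCo for every true finite instance. Then the soundness theorem of that extension implies LLPO.

## 6 A Complete Classification for Bounded Choice

A step of an automaton is a *choice* if its source has at least two successors on the letter read. An automaton has *bounded choice* if the number of choices on paths from $q_0$ is bounded. A finite instance has bounded choice if $\mathcal A_\Psi$ does. The universal system is unrestricted, and the choices may occur arbitrarily late. Each $\mathcal A_s$ has bounded choice.

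**Theorem 6.1 (Classification).** *If $\Psi$ is a finite instance with bounded choice, then*
$$\mathsf T\vdash\Psi\leftrightarrow\bigwedge_{s\in\mathrm{Min}(\Psi)}\mathsf P_s.$$

Write $\Pi$ for this conjunction. Theorem 4.2 gives $\Psi\to\Pi$. For the converse, we view the universal trace as a walk in a finite tree. We then use $\Pi$ to cut the tree until it is no longer an obstruction.

### 6.1 Cutting Trees

A *walk* in $t$ is a sequence of nodes that starts at the root and at each step stays put or moves to a child. We code it by the stream that has $0$ for staying and the child's index for moving.

A *refinement* of $t$ is a tree $t'$ with a map $h:t'\to t$ that preserves the root and the child relation. A walk in $t$ *lifts* to $t'$ if it is the image under $h$ of a walk in $t'$.

We define a finite list of refinements $\mathit{cuts}(t)$. The list $\mathit{cuts}(\bullet)$ is empty. The list $\mathit{cuts}((t_1,\dots,t_k))$ has $k$ members. The $i$th is obtained by replacing the child $t_i$ with all members of $\mathit{cuts}(t_i)$, side by side. A root left without children is $\bullet$. The maps to $t$ are the evident ones.

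**Lemma 6.2.** *$\mathsf T$ proves: if $\gamma$ codes a walk in $t$ and $\mathsf P_t(\gamma)$ holds, then the walk lifts to a member of $\mathit{cuts}(t)$.*

*Proof.* By induction on $t$. For $t=\bullet$ the hypothesis is false.

Otherwise, suppose the $i$th disjunct holds. If the walk enters $t_i$ at step $n$, the induction hypothesis lifts its remainder to a member of $\mathit{cuts}(t_i)$. The condition on $n$ is decidable, so (AC) chooses these lifts. We lift the walk to the $i$th cut as follows. Stay at the root while the walk does. If it enters $t_i$, use the chosen lift, and if it enters another child, copy it. ∎

**Lemma 6.3.** *Every tree $t$ has a finite list of refinements, none an obstruction of $\Psi$, such that $\mathsf T+\Pi$ proves that every walk in $t$ lifts to one of them.*

*Proof.* Cuts can enlarge a tree, but they terminate by the argument used for hydra games [11]. In the metatheory, put $o(\bullet)=0$, and let $o((t_1,\dots,t_k))$ be the natural sum of the ordinals $\omega^{o(t_i)}$. By induction on $t$, a cut replaces one summand by finitely many smaller powers of $\omega$. So it decreases $o$.

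We use induction on $o(t)$. If $t$ is not an obstruction, take $t$ itself. Otherwise $\Pi$ implies $\mathsf P_t$, by Lemma 5.3 and Theorem 5.2. By Lemma 6.2, every walk lifts to a cut. Apply the induction hypothesis to each cut and compose the refinements. ∎

### 6.2 From Walks to Runs

*Proof of Theorem 6.1.* Let $\mathcal A=\mathcal A_\Psi$. The *record* of a path from $q_0$ is the list of successor states that it picks at its choices. Two paths can diverge on a common letter only at a choice, where their records then differ. Hence:

$(\dagger)$ If two paths from $q_0$ have labels $w\sqsubseteq w'$ and prefix-comparable records, then the first path is a prefix of the second.

*A deterministic automaton.* Let $S(w)$ be the set of pairs (last state, record) of the paths from $q_0$ labeled $w$. By bounded choice, there are finitely many such sets. Since $S(w)$ and $a$ determine $S(wa)$, they are the states of a deterministic automaton $\mathcal D$.

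States in the same strongly connected component of $\mathcal D$ contain the same records. To see this, suppose $S(w)=S(wuu')$. A record $\lambda$ in $S(wu)$ extends a record $\lambda'$ in $S(w)=S(wuu')$, which in turn extends a record $\lambda''$ in $S(wu)$. By $(\dagger)$, $\lambda''=\lambda$, so $\lambda=\lambda'$ occurs in $S(w)$. The other inclusion is symmetric.

*The walk.* Call a component *recurrent* if it contains a cycle. We reason in $\mathsf T+\Pi$ about a word $x$. States outside recurrent components are visited at most once. So we can enumerate the times $n_0<n_1<\cdots$ at which $S(x[0..n))$ lies in a recurrent component.

Distinguish cases on the component $C_0$ at time $n_0$. Let $t$ be the finite tree of sequences $(C_0,\dots,C_l)$ of distinct recurrent components, each reachable from its predecessor. Listing the components seen at times $n_0,\dots,n_j$ defines a walk in $t$. By Lemma 6.3, it lifts to a walk $\kappa$ in one of finitely many refinements $(t',h)$ that are not obstructions.

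*A table of records.* This step takes place in the metatheory, once for each $t'$. For a node $c$ of $t'$, let $t'_c$ be its subtree and $C(c)$ the last component of $h(c)$. Working up from the leaves, call a record *good at $c$* if it occurs in $C(c)$ and has a good extension at every child of $c$.

*Claim.* If $S(w)\in C(c)$, there is $W\in\mathcal W_{t'_c}$ such that every path from $q_0$ that is labeled $w$ and ends in $W$ has a record good at $c$.

For a leaf, take $W=Q$. Otherwise let $c_1,\dots,c_k$ be the children of $c$. By recurrence, some nonempty $v$ satisfies $S(wv)=S(w)$. Passing to a power makes $v$ idempotent. Choose $u_i$ with $S(wvu_i)\in C(c_i)$, and let $W_i$ be given by induction for $c_i$ and $wvu_i$. Put
$$W=\bigcap_i\langle v\rangle\langle u_i\rangle W_i\in\mathcal W_{t'_c}.$$
A path labeled $w$ that ends in $W$ extends, for each $i$, to a path labeled $wvu_i$ that ends in $W_i$. So its record has a good extension at each child. This proves the claim.

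Apply the claim at the root. Since $t'$ is not an obstruction, $q_0\in\langle w\rangle W$. So some record is good at the root. Working down, fix a good record $\lambda(c)$ at each node that extends the record of its parent. This is a finite table, which $\mathsf T$ verifies.

*The run.* Back in $\mathsf T+\Pi$, the record $\lambda(\kappa[j])$ occurs in $S(x[0..n_j))$. Let $\pi_j$ be the path labeled $x[0..n_j)$ with that record. By $(\dagger)$, it is unique and is a prefix of $\pi_{j+1}$. The union of these paths is a run on $x$. ∎

**Corollary 6.4.** *Let $\Psi$ and $\Psi'$ be finite instances, where $\Psi'$ has bounded choice. Then $\mathsf T\vdash\Psi\to\Psi'$ iff every member of $\mathrm{Min}(\Psi')$ is an obstruction of $\Psi$, and this is decidable. Moreover, $\mathrm{Min}$ is a bijection from finite instances with bounded choice, up to equivalence in $\mathsf T$, to finite antichains of reduced trees, up to isomorphism.*

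*Proof.* Theorems 4.2 and 6.1 and Lemma 5.3 give the first claim, and show that $\mathrm{Min}$ is well defined and injective on equivalence classes.

Given a finite antichain, build an automaton whose first letter selects one of the corresponding $\mathcal A_s$, over a large enough common alphabet. Unused first letters lead to $\top$. This automaton has bounded choice, and its universality is equivalent to the conjunction of the $\mathsf P_s$.

If some $s\preceq t$, the conjunction implies $\mathsf P_t$. Otherwise it holds in $M(Z_t)$, by Theorems 5.2 and 4.2 and Lemma 4.7, so it does not imply $\mathsf P_t$. Its minimal obstructions are therefore the given trees. ∎

The empty antichain corresponds to the provable instances, $\{\bullet\}$ to the false ones, and $\{(\bullet,\bullet)\}$ to LLPO.

## 7 Related Work and Discussion

### 7.1 Games, Prophecies, and Lookahead

The game behind HyCo is due to Coenen et al. [3]. Beutner and Finkbeiner [2] complete it with prophecies on finite systems, reasoning classically. Winter and Zimmermann [19] decide whether a HyperLTL property of a finite system has computable Skolem functions.

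Waiting is a known idea. It appears in delay games [12] and in the continuous simulation of Hutagalung, Lange and Lozes [8], where it is linked to continuous witnesses. Our use of idempotent words comes from that line of work. Describing continuous stream functions by a least fixed point inside a greatest one follows Ghani, Hancock and Pattinson [6].

These results separate instances that have continuous witnesses from those that do not. Theorems 4.2, 5.2 and 6.1 measure and compare the instances on the discontinuous side.

### 7.2 Constructive Logic and Automata

That constructive existence proofs yield continuous witnesses is an old theme [1, 17]. Theorem 3.2 applies it to HyCo in the presence of choice at all types. Pradic and Riba [15] extract finite-state machines from an intuitionistic variant of monadic second-order logic. Lichter and Smolka [13] determine, in Coq, the principle needed for Büchi complementation. They calibrate a theorem about all automata, whereas we calibrate individual verification goals.

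### 7.3 Weak Omniscience Principles

Hendtlass and Lubarsky [7] separate the principles $\mathrm{LLPO}_n$. The idea of building topological models from ultrafilters for this purpose is theirs.

The closest dichotomy is due to Pauly and Soldà [14]. They show that a multivalued problem with $n$ possible answers is either continuous or lies above the analogue of $\mathrm{LLPO}_n$ under continuous Weihrauch reducibility. Uftring's $k$-weak continuity [18] resembles lifting over our spaces of height one.

A witness trace is an infinite answer, and the example of Section 5.1 shows that height one is then insufficient. Our separations also concern proofs that may use a principle any number of times, together with choice, rather than reductions that use it once.

## 8 Conclusion

With one rule for waiting, HyCo's coinductive relation contains every effective instance that $\mathsf T$ proves. The true finite instances that remain lie between some tree principle and LLPO. Under bounded choice, their strength is determined exactly by a computable antichain of trees.

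Two questions stay open. Without bounded choice, we determine which tree principles a finite instance implies, but we do not classify the instances themselves. We have also not extended the models $M(Z)$ to dependent types, which would transfer the unprovability results to Coq.
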